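# A short proof of a corrected convergence theorem for ADMM in multi-exposure-to-multi-mediator mediation analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Slud and Ma fit a mediation model for imaging genetic data by the alternating direction method of multipliers (ADMM). Their convergence theorem asserts stationarity, a sublinear rate and a local linear rate. It cannot be proved exactly as printed, since we give instances of their model in which it fails. We prove a corrected version by a short argument. Under their assumptions (a compact semi-algebraic region, Lipschitz gradients of the penalized objective, and convex block subproblems), the dual variable becomes constant after finitely many steps. ADMM then reduces to proximal alternating minimization. If the constraint coupling the two blocks is slack at the cluster points, the iterates converge to a stationary point for every penalty $\rho>0$, and the smallest squared stationarity residual in $K$ steps is $O(K^{-2})$. The rate is eventually linear under joint strong convexity, but need not be under the blockwise strong convexity of the original statement. Because differentiability of the penalized objective excludes zero weights, we also treat sparse weights, for large $\rho$ and with no constraint other than normalization active in the limit.

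## 1. Introduction

Imaging genetic studies ask how much of the effect of many genes on a disorder passes through many brain measurements. Wang, Slud and Ma [1] replace each group of variables by one weighted sum and estimate the two weight vectors by ADMM [2]. Their Theorem 1 is the convergence guarantee for this nonconvex computation. Its proof takes the dual update to leave the augmented Lagrangian unchanged [1, Appendix A, Step 3], which is false in general when the primal residual is nonzero.

Two classes of arguments control the effect of the dual update. One bounds it using the smoothness of the block updated last [3, 4, 5], whereas the last block in [1] is the $\ell_1$ penalty. The other permits a nonsmooth last block under a geometric condition. Lin, Yang, Chen and Ma [6] use subtransversality, a Lyapunov function augmented by residuals, and weighted summation by parts. Si, Deng and Huang [7] bound the normal component of the dual increment for a Riemannian variant of ADMM. Both classes need a potential function and a sufficiently large penalty.

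In this paper we show that the assumptions of [1] make both unnecessary. The dual variable is a clipped running sum of the primal iterates. Those iterates never change sign, so the sum reaches its cap and stays there. What remains is the proximal alternating minimization of Attouch, Bolte, Redont and Soubeyran [8]. Its standard finite-length argument [8, 9] is not ours, and we reproduce it in full. The reduction is an elementary relative of finite activity identification, studied for convex ADMM in [10].

Our statement differs from the printed theorem in three places, each justified by a counterexample within the mediation model.

1. The constraint coupling the two blocks must be slack at the cluster points.
2. When other constraints are active, the gradient must be measured modulo the normal cone.
3. The linear rate, which we prove for all large iteration numbers, needs more than strong convexity in each block. Joint strong convexity suffices.

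The proof in [1] uses unconstrained optimality conditions. When the cluster points are interior, the first two changes disappear, and we obtain parts (i) and (ii) of the printed theorem with a better rate. Part (iii) is false as printed.

Section 2 gives the algorithm and the theorem, whose proof is in Appendix A. Section 3 presents the counterexamples. Section 4 treats sparse and normalized weights, and Section 5 discusses the scope of the results.

## 2. Method

### 2.1. The multi-exposure-to-multi-mediator objective

Fix data $X\in\mathbb R^{n\times m}$, $M\in\mathbb R^{n\times q}$, $Y\in\mathbb R^n$ and tuning parameters $\lambda_n,\lambda_a,\lambda_b>0$. For weights $x=(a,b)\in\mathbb R^m\times\mathbb R^q$, the profiled coefficients of [1] are

$$
\hat\tau=a^\top X^\top Y,\quad \hat\alpha=a^\top X^\top Mb,\quad
\hat\gamma=\frac{\hat\tau-\hat\alpha\, b^\top M^\top Y}{1-\hat\alpha^2},\quad
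\hat\eta=\frac{b^\top M^\top Y-\hat\alpha\hat\tau}{1-\hat\alpha^2}.
$$

The objective is $\Phi=F+g$, where

$$
F(x)=\frac1{2n}\left\{\|Y-\hat\tau Xa\|^2+\|Mb-\hat\alpha Xa\|^2+\frac{\|Y-\hat\gamma Xa-\hat\eta Mb\|^2}{1-\hat\alpha^2}\right\}-\lambda_n\frac{\hat\alpha\hat\eta}{\hat\tau}
$$

and $g(x)=\lambda_a\|a\|_1+\lambda_b\|b\|_1$. We write $g(x)=\sum_i\omega_i|x_i|$, with $\omega_i\in\{\lambda_a,\lambda_b\}$.

Scaling, box and sparsity constraints on the two blocks define a feasible set $A\times B$. We take it to be compact, as does [1, Appendix A, Step 4]. For $r_0>0$ and $\delta\in(0,1)$, the admissible region is

$$
D=\{x\in A\times B:\ \hat\tau\ge r_0,\ \ 1-\hat\alpha^2\ge\delta\}.
$$

The function $F$ is smooth near $D$. We call $1-\hat\alpha^2\ge\delta$ the *coupling constraint*, since it is the only one that involves both blocks.

### 2.2. Optimization using ADMM

Start from $z^0=x^0\in D$ and $u^0=0$, and fix $\rho>0$. One iteration is

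$$
\begin{aligned}
a^{k+1}&\in\operatorname*{argmin}_{a:\,(a,b^k)\in D}\ F(a,b^k)+\tfrac\rho2\|a-z_a^k+u_a^k\|^2,\\
b^{k+1}&\in\operatorname*{argmin}_{b:\,(a^{k+1},b)\in D}\ F(a^{k+1},b)+\tfrac\rho2\|b-z_b^k+u_b^k\|^2,
\end{aligned}\tag{1}
$$

$$
z_i^{k+1}=S_{\omega_i/\rho}(x_i^{k+1}+u_i^k),\qquad u^{k+1}=u^k+x^{k+1}-z^{k+1},\tag{2}
$$

where $S_c(t)=\operatorname{sgn}(t)(|t|-c)_+$. This is the scaled iteration analysed in [1, Appendix A]. The pseudocode in [1] mixes scaled and unscaled dual variables, and agrees with it when $\rho=1$.

The primal and dual residuals are $x^k-z^k$ and $\rho(z^k-z^{k-1})$. Since $t-S_c(t)$ is the projection of $t$ onto $[-c,c]$ (Moreau's identity),

$$
u_i^{k+1}=\operatorname{proj}_{[-\omega_i/\rho,\ \omega_i/\rho]}\,(u_i^k+x_i^{k+1}).\tag{3}
$$

### 2.3. Convergence theorem

Let $\Psi$ equal $\Phi$ on $D$ and $+\infty$ elsewhere. Write $\partial$ and $N_D$ for the limiting subdifferential and normal cone [11], and put

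$$
\sigma(x)=\operatorname{dist}(0,\partial\Psi(x)).
$$

A point is *stationary* if $\sigma(x)=0$. The graph of $\partial\Psi$ is closed, so $\sigma$ is lower semicontinuous on $D$. Where $\Phi$ is smooth,

$$
\sigma(x)=\operatorname{dist}(-\nabla\Phi(x),N_D(x))\le\|\nabla\Phi(x)\|,
$$

with equality in the interior of $D$.

The following are Assumptions 2 and 3 of [1].

**Assumption 1 (Kurdyka–Łojasiewicz property).** The function $\Phi$ on $D$ is semi-algebraic.

We use this only through the Łojasiewicz inequality: for each $t\in\mathbb R$ there are $C>0$ and $\beta\in[\frac12,1)$ such that

$$
|\Phi(x)-t|^\beta\le C\sigma(x)\qquad\text{for all }x\in D\text{ with }\Phi(x)\text{ close enough to }t.\tag{4}
$$

This is [12, Theorem 3.1], made uniform by a finite cover of the compact level set as in [9, Lemma 6].

**Assumption 2 (Regularity).** The gradients $\nabla_a\Phi$ and $\nabla_b\Phi$ exist and are $L$-Lipschitz on $D$. Each block subproblem is a convex problem with a unique minimizer. In particular, the feasible sets of these problems, the slices of $D$ with one block fixed, are convex.

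Under these assumptions, Theorem 1 of [1] makes three assertions:

- (i) The iterates are bounded, and their cluster points are stationary and isolated.
- (ii) The residuals are square-summable, and $\min_{t<K}\|\nabla\Phi(x^t)\|^2\le C/K$.
- (iii) The objective gap contracts linearly near a cluster point at which either block map is strongly convex.

We prove the following corrected form.

**Theorem 1 (Global sublinear and local linear convergence).** *Let Assumptions 1 and 2 hold, and let $\rho>0$ be arbitrary. Suppose that $1-\hat\alpha^2>\delta$ at every cluster point of $(x^k)$.*

*(i) **Stationarity and isolation.** The sequence $(x^k)$ converges to a stationary point $x^\ast$. In particular, it is bounded and has exactly one cluster point.*

*(ii) **Global sublinear rate.** There is $C>0$ such that*

$$
\min_{0\le t<K}\sigma(x^t)^2\le C/K^2\qquad\text{for all }K\ge1.
$$

*If $x^\ast$ is interior to $D$, such a bound also holds with $\|\nabla\Phi(x^t)\|$ in place of $\sigma(x^t)$. The norms of the primal and dual residuals are summable, hence square-summable.*

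*(iii) **Local linear rate.** Suppose that $\Phi$ is jointly strongly convex on $D$ near $x^\ast$ or, more generally, that for some $C_0>0$*

$$
\Phi(x)-\Phi(x^\ast)\le C_0\,\sigma(x)^2\qquad\text{for }x\in D\text{ near }x^\ast.\tag{5}
$$

*Then there is $\theta\in(0,1)$ such that, for all large $k$,*

$$
0\le\Phi(x^{k+1})-\Phi(x^\ast)\le\theta\,[\Phi(x^k)-\Phi(x^\ast)].
$$

*Proof.* See Appendix A. ∎

## 3. Counterexamples

### 3.1. Setting

Take $n=3$, $m=q=2$, $\rho=r_0=1$, $\lambda_a=\lambda_b=\frac12$ and

$$
X=\frac12\begin{pmatrix}1&1\\0&0\\1&-1\end{pmatrix},\qquad
M=\frac12\begin{pmatrix}0&0\\1&1\\1&-1\end{pmatrix},\qquad
Y=\begin{pmatrix}2\\1\\0\end{pmatrix}.
$$

Impose the scaling and box constraints $a=(1+v,1-v)$, $b=(1+w,1-w)$ and $|v|,|w|\le\epsilon$, where $\epsilon\le\frac12$ is small. Write $\xi=(v,w)$, and let $x^\ast$ correspond to $\xi=0$. On this set $g$ is constant, $Xa=(1,0,v)$, $Mb=(0,1,w)$, and

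$$
\hat\tau=2,\qquad\hat\alpha=vw,\qquad\hat\gamma=\frac{2-\hat\alpha}{1-\hat\alpha^2},\qquad\hat\eta=\frac{1-2\hat\alpha}{1-\hat\alpha^2}.
$$

The three squared norms in $F$ are

$$
1+4v^2,\qquad 1+w^2-\hat\alpha^2+\hat\alpha^2v^2,\qquad \hat\alpha^2(\hat\gamma^2+\hat\eta^2)+(\hat\gamma v+\hat\eta w)^2.
$$

Hence the analytic function $P(\xi)=6[\Phi(x)-\Phi(x^\ast)]$ satisfies

$$
P=8v^2+2w^2+(4-3\lambda_n)vw+Q+O(\|\xi\|^6),\qquad Q=(6\lambda_n-6)v^2w^2-4vw(v^2+w^2).\tag{6}
$$

Since $P_{vv}(0)=16$ and $P_{ww}(0)=4$, Assumptions 1 and 2 hold for small $\epsilon$.

By (3), every coordinate of $u^k$ equals $\frac12$ for $k\ge1$. So $x^k-z^k+u^k$ is always a multiple of the all-ones vector, which is orthogonal to the feasible directions. The updates (1) therefore minimize, in turn,

$$
P(v,w^k)+6(v-v^k)^2\qquad\text{and}\qquad P(v^{k+1},w)+6(w-w^k)^2.\tag{7}
$$

### 3.2. Results

**Proposition 1.** *Let $\epsilon$ be small enough.*

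*(a) Let $\lambda_n=4$, $\delta=\frac12$ and $v^0,w^0>0$. Both block maps are strongly convex near $x^\ast$, and $x^k\to x^\ast$. However, $\Phi(x^k)-\Phi(x^\ast)$ is positive and does not decay geometrically.*

*(b) In the same instance, $\|\nabla\Phi\|$ is bounded away from zero on $D$.*

*(c) Let $\lambda_n=8$, $0<t<\epsilon$, $\delta=1-t^4$ and $v^0=w^0=t$. Then $x^k=x^0$ for all $k$, but $x^0$ is not stationary.*

Thus (a), (b) and (c) contradict parts (iii), (ii) and (i) of the printed theorem, respectively.

*Proof.* (a) To check strong convexity in all directions, including infeasible ones, use the linear coordinates $Xa=(p,0,v)$ or $Mb=(0,p,w)$. Then

$$
\begin{aligned}
6F(a,b^\ast)&=2+8(1-p^2)^2+8p^2v^2,\\
6F(a^\ast,b)&=1+p^2+w^2+(1-p^2)^2+p^2w^2.
\end{aligned}\tag{8}
$$

The Hessians at $(1,0)$ are $\operatorname{diag}(64,16)$ and $\operatorname{diag}(10,4)$, both positive definite.

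The quadratic part of (6) is now $2(2v-w)^2$, and $Q(v,2v)=32v^4$. So $Q\ge c\|\xi\|^4$, for some $c>0$, on a narrow cone around the line $w=2v$. Outside that cone the quadratic part dominates. Consequently both $P$ and

$$
\langle\nabla P,\xi\rangle=4(2v-w)^2+4Q+O(\|\xi\|^6)
$$

are at least $c'\|\xi\|^4$ on $D$, for some $c'>0$. Thus $x^\ast$ is the only stationary point, and Theorem 1(i) gives $\xi^k\to0$.

For small $v,w>0$ we have $P_v(0,w)=-8w+O(w^3)<0$ and $P_w(v,0)=-8v+O(v^3)<0$. By induction, each convex function in (7) has a negative derivative at zero, so $v^k,w^k>0$ for all $k$. For large $k$ the optimality conditions are

$$
\begin{aligned}
16v^{k+1}-8w^k+12(v^{k+1}-v^k)&=O(\|\xi^k\|^3+\|\xi^{k+1}\|^3),\\
-8v^{k+1}+4w^{k+1}+12(w^{k+1}-w^k)&=O(\|\xi^{k+1}\|^3).
\end{aligned}
$$

Put $t_k=3v^k+8w^k$, which is comparable to $\|\xi^k\|$ by positivity. Adding twice the second equation to the first gives $t_{k+1}-t_k=O(t_k^3+t_{k+1}^3)$. Hence $t_{k+1}/t_k\to1$. As $P(\xi^k)$ is at least a positive multiple of $t_k^4$, it cannot decay geometrically.

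(b) By (8), $\nabla_aF(x^\ast)=0$, so $\nabla_a\Phi(x^\ast)=(\frac12,\frac12)$. The claim follows by continuity.

(c) The coupling constraint reads $|vw|\le t^2$, and (6) gives $\nabla P(t,t)=(-4t,-16t)+O(t^3)$. Each convex function in (7) has a negative derivative at the right endpoint $t$ of its interval, so neither block moves. The normal cone at $(t,t)$ is the ray through $(1,1)$, which does not contain $-\nabla P(t,t)$. ∎

## 4. Application to sparse and normalized weights

Assumption 2 is restrictive. It excludes zero weights, and $Xa$ is constant on any convex subset of $\{\|Xa\|=1\}$. Since the method of [1] aims at sparse, normalized weights, we also prove a result without Assumption 2. A lower bound on $\rho$ is then needed, even if the subproblems are strongly convex.

**Example (A cycle).** Take $X=(1,0)^\top$, $M=(0,1)^\top$, $Y=(1,1)^\top$, $r_0=\delta=\frac12$ and $D=[\frac34,2]\times[-1,1]$. Let $\lambda_a=\lambda_b=\frac18$ and $\rho=\frac78$. Then

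$$
F=\tfrac12(1-a^2)^2+\tfrac14(b^4-b^2)+\tfrac12,
$$

so the blocks decouple and both subproblems are strongly convex. The $a$-iterates converge to an interior point, by the argument of Appendix A. An interior $b$-update solves

$$
b^3-\tfrac12b+\tfrac78(b-z_b^k+u_b^k)=0.
$$

Start from $b^0=\frac{25}{448}$. Substitution gives $(b^1,z_b^1,u_b^1)=(\frac18,0,\frac18)$ and then

$$
(b^k,z_b^k,u_b^k)=(-1)^{k+1}\left(\tfrac14,0,\tfrac18\right)\qquad(k\ge2).
$$

The primal residual does not tend to zero.

Now let $\mathcal M$ be either $\mathbb R^{m+q}$ or $\{\|Xa\|=\|Mb\|=1\}$. We measure stationarity at the thresholded iterate, which carries the exact zeros. Set $y^k=z^k$ in the first case and $y^k=(z_a^k/\|Xz_a^k\|,\ z_b^k/\|Mz_b^k\|)$ in the second.

**Theorem 2 (Sparse weights).** *Let Assumption 1 hold and let $D\subset\mathcal M$. There is $\rho_0$, depending only on $F$, $g$ and $D$, with the following property. Let $\rho\ge\rho_0$, and suppose that all cluster points of $(a^k,b^k)$ and of $(a^{k+1},b^k)$ are interior to $D$ relative to $\mathcal M$. Then:*

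*(i) The sequences $x^k$ and $z^k$ converge to the same stationary point $x^\ast$.*

*(ii) The norms of the residuals are summable. From some index $k_1$ on, $y^k$ is defined and lies in $D$, and $\min_{k_1\le t<k_1+K}\sigma(y^t)^2=O(K^{-2})$.*

*(iii) If (5) holds, then $\|x^k-x^\ast\|+|\Phi(x^k)-\Phi(x^\ast)|=O(\theta^k)$ for some $\theta\in(0,1)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The closest result is [6, Theorems 3.2 and 3.4], which covers much more general constraints and penalties when the primal variable is updated as one block. Theorem 2 treats the two successive updates in (1) by a direct argument specific to this problem. Like [6], it adds residual terms to the Lagrangian. Like [7], it separates tangent and normal components.

## 5. Discussion

Under the assumptions of [1], the splitting plays no role after finitely many steps. The proof of Theorem 1 therefore needs no augmented Lagrangian, no estimate of dual ascent and no threshold for $\rho$. Convexity enters parts (i) and (ii) only through the connectedness of the slices.

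The results have limitations. Both theorems concern exact block minimization, and both give stationarity rather than global optimality. Theorem 2 does not cover active box constraints or active bounds on $\hat\tau$ and $\hat\alpha$, and we have not computed its threshold. The statistical consistency result in the supplement of [1] is not considered here.

## Appendix A. Proof of Theorem 1

**Step 1: The dual variable becomes constant.** Since $F$ is smooth and $\omega_i>0$, the existence of $\nabla_a\Phi$ and $\nabla_b\Phi$ means that no coordinate vanishes on $D$. By compactness, there is $\epsilon>0$ with $|x_i|\ge\epsilon$ on $D$. Each update in (1) takes place in a convex slice through the current point, so all these slices lie in the orthant of $x^0$.

Consider a coordinate that is positive on this orthant; the negative case is symmetric. By (3) and $u^0=0$,

$$
u_i^{k+1}=\min\{u_i^k+x_i^{k+1},\ \omega_i/\rho\}.
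$$

Thus $u_i^k=\omega_i/\rho$ as soon as $k\epsilon\ge\omega_i/\rho$. For all large $k$ it follows that $x^k-z^k=u^k-u^{k-1}=0$, and that $\rho\langle u^k,x\rangle=g(x)$ on the orthant. Expanding the squares in (1) shows that $a^{k+1}$ and $b^{k+1}$ minimize, over their slices,

$$
\Phi(a,b^k)+\tfrac\rho2\|a-a^k\|^2\qquad\text{and}\qquad\Phi(a^{k+1},b)+\tfrac\rho2\|b-b^k\|^2.
$$

From now on $k$ is large.

**Step 2: Descent and optimality.** Put $\Delta_k=\|x^k-x^{k-1}\|$. Comparing each minimizer with the previous value of its block gives

$$
\Phi(x^k)-\Phi(x^{k+1})\ge\tfrac\rho2\Delta_{k+1}^2.\tag{A1}
$$

So $\Phi(x^k)$ decreases to a limit $\Phi^\ast$, and $\Delta_k\to0$. By the hypothesis on cluster points, the coupling constraint is eventually slack at both $x^k$ and $(a^k,b^{k-1})$. Near these points $D$ coincides with $A'\times B$, where $A'=A\cap\{\hat\tau\ge r_0\}$. The two optimality conditions therefore combine to give

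$$
-\big(\nabla_a\Phi(a^k,b^{k-1}),\ \nabla_b\Phi(x^k)\big)-\rho(x^k-x^{k-1})\in N_{A'}(a^k)\times N_B(b^k)=N_D(x^k).
$$

Hence

$$
\sigma(x^k)\le(L+\rho)\Delta_k.\tag{A2}
$$

**Step 3: Finite length.** Put $p_k=\Phi(x^k)-\Phi^\ast\ge0$. By (A1), (A2) and (4), there are $c,C>0$ with

$$
p_k-p_{k+1}\ge c\Delta_{k+1}^2,\qquad p_k^\beta\le C\Delta_k.\tag{A3}
$$

These two inequalities imply $\sum_k\Delta_k<\infty$. Indeed, if some $p_k$ vanishes, all later $\Delta_j$ vanish. Otherwise, concavity of $t^{1-\beta}$ gives, with $c'=(1-\beta)c/C$,

$$
p_k^{1-\beta}-p_{k+1}^{1-\beta}\ \ge\ (1-\beta)\frac{p_k-p_{k+1}}{p_k^\beta}\ \ge\ c'\frac{\Delta_{k+1}^2}{\Delta_k}\ \ge\ c'(2\Delta_{k+1}-\Delta_k).
$$

Summing from a large index $j$ yields $\sum_{k>j}\Delta_k\le\Delta_j+p_j^{1-\beta}/c'$.

**Step 4: Conclusions.** By Step 3, $x^k$ converges to some $x^\ast\in D$. By (A2), $\sum_k\sigma(x^k)<\infty$. Lower semicontinuity gives $\sigma(x^\ast)=0$, which proves (i).

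The least of $K$ terms is at most their average, so $\min_{t<K}\sigma(x^t)=O(1/K)$. If $x^\ast$ is interior, then eventually $\|\nabla\Phi(x^k)\|=\sigma(x^k)$, and the same argument applies. The residual norms are eventually $0$ and $\rho\Delta_k$. This proves (ii).

Under (5), inequalities (A2) and (A1) give $p_{k+1}\le C'(p_k-p_{k+1})$ with $C'=2C_0(L+\rho)^2/\rho$. This is (iii), with $\theta=C'/(1+C')$.

Finally, joint $\mu$-strong convexity implies (5). Near $x^\ast$ the set $D$ is the product of two convex slices, so it is convex there. For $x\in D$ near $x^\ast$ and $v\in\partial\Psi(x)$,

$$
\Phi(x)-\Phi(x^\ast)\le\|v\|\,\|x-x^\ast\|-\tfrac\mu2\|x-x^\ast\|^2\le\frac{\|v\|^2}{2\mu}.\qquad∎
$$

## Appendix B. Proof of Theorem 2

Let $\rho\ge1$ and $\varepsilon=\rho^{-1/2}$. Take $k$ large enough that the block minimizers are interior to $D$ relative to $\mathcal M$. Put

$$
d^k=x^k-x^{k-1},\qquad h^k=z^k-z^{k-1},\qquad e^k=x^k-z^k=u^k-u^{k-1},
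$$

and now let $\Delta_k^2=\|h^k\|^2+\|e^k\|^2+\|e^{k-1}\|^2$. Then $d^k=h^k+e^k-e^{k-1}=O(\Delta_k)$. In Steps 1–3, implied constants depend only on $F$, $g$ and $D$.

Let $\Pi_x$ be the orthogonal projection onto the normal space of $\mathcal M$ at $x$. It is zero if $\mathcal M=\mathbb R^{m+q}$. On the compact set $D$, both $\nabla F$ and $x\mapsto\Pi_x$ are Lipschitz, and

$$
\Pi_x(x-x')=O(\|x-x'\|^2).\tag{B1}
$$

For the normalized case, (B1) follows from $2\langle X^\top Xa,a-a'\rangle=\|X(a-a')\|^2$ and its analogue for $b$.

**Step 1: The augmented Lagrangian.** Let

$$
\mathcal L_k=F(x^k)+g(z^k)+\rho\langle u^k,e^k\rangle+\tfrac\rho2\|e^k\|^2.
$$

The updates (1) do not increase this expression. The $z$-update minimizes it, and it is $\rho$-strongly convex in $z$. The dual update adds $\rho\|e^{k+1}\|^2$. Thus

$$
\mathcal L_{k+1}-\mathcal L_k\le\rho\|e^{k+1}\|^2-\tfrac\rho2\|h^{k+1}\|^2.\tag{B2}
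$$

By (3), $u^k$ and $e^k$ are $O(\varepsilon^2)$. Comparison with the previous blocks in (1) gives

$$
\|d^{k+1}+e^k+u^k\|^2\le\|e^k+u^k\|^2+\tfrac2\rho\,[F(x^k)-F(x^{k+1})].
$$

So $d^k$, $h^k$ and $\Delta_k$ are $O(\varepsilon)$.

**Step 2: Control of the primal residual.** Put $R^2=\Delta_k^2+\Delta_{k+1}^2$. We show that there are $c\in[0,1)$ and $C_1>0$, independent of $\rho$, such that

$$
\|h^{k+1}\|^2+\|e^{k+1}\|^2\le\|h^k\|^2+c^2\|e^k\|^2+C_1\varepsilon R^2.\tag{B3}
$$

By (2), $\rho u^k\in\partial g(z^k)$. That is, $\rho|u_i^k|\le\omega_i$ and $\rho u_i^kz_i^k=\omega_i|z_i^k|$. Hence $e_i^kz_i^k\ge0\ge e_i^kz_i^{k-1}$, and so

$$
0\le e_i^kz_i^k\le e_i^kh_i^k.\tag{B4}
$$

The left side of (B3) is therefore at most $\|s\|^2$, where

$$
s=x^{k+1}-z^k=h^{k+1}+e^{k+1}=d^{k+1}+e^k.
$$

We split $s$ using $\Pi=\Pi_{x^{k+1}}$.

*Tangent part.* Put $G^k=(\nabla_aF(a^k,b^{k-1}),\nabla_bF(x^k))$. Optimality in (1) says that $\nu^k=G^k/\rho+u^k+h^k$ is normal at $x^k$. By Step 1, $\nu^k=O(\varepsilon)$. Subtracting consecutive values gives

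$$
s=h^k+\nu^{k+1}-\nu^k+O(R/\rho).
$$

Now $(I-\Pi)\nu^{k+1}=0$ and $(I-\Pi)\nu^k=(\Pi_{x^k}-\Pi)\nu^k=O(\varepsilon R)$. Thus

$$
\|(I-\Pi)s\|\le\|h^k\|+O(\varepsilon R).
$$

*Normal part.* This vanishes if $\mathcal M=\mathbb R^{m+q}$, and we then take $c=0$. Otherwise, (B1) gives $\Pi s=\Pi e^k+O(\varepsilon R)$. At $a=a^{k+1}$, the unit normal $\hat n=X^\top Xa/\|X^\top Xa\|$ satisfies $\langle\hat n,a\rangle>0$. By compactness, its orthogonal decomposition $\hat n=ta+n'$ has $t=O(1)$ and $\|n'\|\le c$ for a constant $c<1$. By (B4),

$$
\langle e_a^k,a^{k+1}\rangle=\langle e_a^k,z_a^k\rangle+\langle e_a^k,s_a\rangle=O(R^2)=O(\varepsilon R).
$$

Hence $|\langle\hat n,e_a^k\rangle|\le c\|e_a^k\|+O(\varepsilon R)$. The same argument applies to $b$. Taking the larger of the two constants $c$, we obtain

$$
\|\Pi s\|\le c\|e^k\|+O(\varepsilon R).
$$

Squaring and adding the tangent and normal bounds proves (B3).

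**Step 3: Descent.** With $\kappa=3/(1-c^2)$, define

$$
V_k=\mathcal L_k+\rho\left[\kappa\|h^k\|^2+(\kappa c^2+1)\|e^k\|^2+\kappa C_1\varepsilon\Delta_k^2\right].
$$

Choose $\rho_0\ge1$ so that $8\kappa C_1\varepsilon\le1$ for $\rho\ge\rho_0$. Then (B2) and (B3) give

$$
\frac{V_{k+1}-V_k}{\rho}\le-\tfrac12\|h^{k+1}\|^2-\|e^{k+1}\|^2-\|e^k\|^2+2\kappa C_1\varepsilon\Delta_{k+1}^2\le-\tfrac14\Delta_{k+1}^2.
$$

As $V_k$ is bounded, it decreases to a limit $V^\ast$, and $\Delta_k\to0$.

**Step 4: Conclusions.** Constants may now depend on $\rho$. For large $k$ the point $y^k$ is defined and $y^k-x^k=O(\Delta_k)$, so $y^k$ is interior to $D$ relative to $\mathcal M$. It has the same signs as $z^k$. Hence $\rho u^k\in\partial g(y^k)$ and $g(y^k)=\rho\langle u^k,y^k\rangle$.

The vector $\zeta^k=\nabla F(y^k)+\rho u^k$ equals $\rho\nu^k+O(\Delta_k)$, so it lies within $O(\Delta_k)$ of the normal space at $y^k$. Therefore

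$$
\sigma(y^k)=O(\Delta_k).\tag{B5}
$$

Also $\mathcal L_k=F(x^k)+\rho\langle u^k,x^k\rangle+\frac\rho2\|e^k\|^2$. Taylor's formula and (B1) then give

$$
V_k-\Phi(y^k)=\langle\zeta^k,x^k-y^k\rangle+O(\Delta_k^2)=O(\Delta_k^2).\tag{B6}
$$

Put $p_k=V_k-V^\ast$. By (4), (B5), (B6) and $\beta\ge\frac12$,

$$
p_k^\beta\le|\Phi(y^k)-V^\ast|^\beta+O(\Delta_k^{2\beta})=O(\Delta_k).
$$

So both inequalities (A3) hold, and $\sum_k\Delta_k<\infty$. It follows that the residual norms are summable and that $x^k$, $z^k$ and $y^k$ have a common limit $x^\ast$. By (B5), $\sigma(y^k)$ is summable and $\sigma(x^\ast)=0$. This proves (i) and (ii).

Finally, $V^\ast=\Phi(x^\ast)$ by (B6). Under (5), the estimates (B5), (B6) and Step 3 give

$$
p_{k+1}=O(\Delta_{k+1}^2)=O(p_k-p_{k+1}).
$$

Thus $p_k$ decays geometrically, and so do $\Delta_k$ and $\|x^k-x^\ast\|\le\sum_{j>k}\|d^j\|$. Since $\Phi$ is Lipschitz on $D$, (iii) follows. ∎
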